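\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cb}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}

\title{{\bf Bounding the quantum query complexity of simultaneous decoding
for random codes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often the receiver of a two sender multiple access channel
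with classical input and quantum output, or ccq-MAC, has to consult the
codebooks. The codewords are drawn independently from product
distributions, at rates $(R_1,R_2)$ strictly inside the standard inner
bound. The receiver holds one copy of the channel output and may query
codewords in superposition. Only queries are counted. Let $I$ be the larger
of $I(X:B)$ and $I(Y:B)$. Sen's sequential decoder tests up to
$2^{n(R_1+R_2)}$ pairs of codewords. We show that for every ccq-MAC the
exponent of the number of queries can be brought down to
\[
\max\Big\{\frac{R_1}{2},\ \frac{R_2}{2},\
\min\Big\{\frac{R_1+R_2-I}{2},\ \frac{R_1+R_2}{3}\Big\}\Big\},
\]
and we give pure state channels, with $I$ arbitrarily large, for which no
decoder lowers this exponent by more than $0.27$.

When the output states commute, we determine the optimal exponent exactly.
It is $\max\{R_1/2,\ R_2/2,\ (R_1+R_2)/3-I/6\}$. Our examples show that,
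for the same rates and the same $I$, non-commuting outputs can make
decoding exponentially harder than this, and also exponentially easier.
For every ccq-MAC and equal rates $R$, we show that the exponent equals
$R/2$ if and only if $R \leq I$, which is the threshold for successive
cancellation.
\end{abstract}

\section{Introduction}
A random code has no structure, so its decoder has to search. For a
classical multiple access channel with two senders, the textbook decoder
searches through all $2^{n(R_1+R_2)}$ pairs of codewords for one that is
jointly typical with the received word. There is an obvious shortcut. The
receiver can first make a list of those codewords of one sender that are
typical with the received word by themselves, and look for partners of
these alone. If the list has a single entry, this is successive
cancellation. Otherwise the list is exponentially long, but it is still
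shorter than the codebook.

With quantum output, the receiver has one copy of a state and the tests do
not commute. Sen~\cite{sen}, following work of Giovannetti, Lloyd and
Maccone~\cite{glm} on a single sender, showed that the textbook search
nevertheless works for a two sender channel with classical input and
quantum output, called a ccq-MAC. He went on to achieve the Han-Kobayashi
inner bound by the same method, and suggested that it might lead to more
efficient decoders. Fawzi et al.~\cite{fhssw} gave another simultaneous
decoder for the ccq-MAC. Later work sharpened Sen's union
bound~\cite{gao} and extended simultaneous decoding to any number of
senders~\cite{sen21,wilde}. Quadratic speed-ups are known for searching
through non-commuting tests~\cite{bkllsw} and for the pretty good
measurement~\cite{glmqw}. Applied to all pairs, a quadratic speed-up gives
$2^{n(R_1+R_2)/2}$ steps, which at equal rates is as much as reading both
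codebooks in full. How much further can any decoder go?

We address this question in the quantum query model. The decoder may look
up codewords in superposition, and everything else that it does is free.
A test of a candidate pair takes at most four queries, so lower bounds in
this model apply to all sequential decoders, including those that choose
their tests adaptively or run them in superposition. Throughout, the
codebooks are the independent random codebooks of \cite{sen}, and the rates
lie strictly inside the standard inner bound. We write $q(R_1,R_2)$ for the
optimal exponent of the number of queries, and put
\begin{equation}
\label{eq:F}
\begin{aligned}
I &:= \max\{I(X:B),\ I(Y:B)\}, \\
F(s,t) &:= \max\Big\{\frac{R_1}{2},\ \frac{R_2}{2},\
\min\Big\{\frac{R_1+R_2-s}{2},\ \frac{R_1+R_2}{3}-\frac{t}{6}\Big\}\Big\}.
\end{aligned}
\end{equation}
One special case is well understood. If the output is the sum of two
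uniform inputs in a group, then $I=0$ and decoding is an average case form
of claw finding. The query complexity of claw finding has exponent
$F(0,0)$~\cite{aaronsonshi,ambainis,tani}.

We begin by showing that $q \leq F(I,0)$ for every ccq-MAC. Thus the cube
root speed-up of claw finding survives when the tests do not commute and
there is a single state to run them on. For commuting outputs the list
shortcut improves this to $F(I,I)$.

Next we prove lower bounds. For commuting outputs they match, giving
\[
q = F(I,I) =
\max\Big\{\frac{R_1}{2},\ \frac{R_2}{2},\
\frac{R_1+R_2}{3}-\frac{I}{6}\Big\}.
\]
For instance, take the binary adder channel with uniform inputs and let both
rates approach $3/4$. Testing all pairs has exponent $3/2$, reading the
codebooks has exponent $3/4$, and the optimum is $5/12$. For an arbitrary
ccq-MAC we prove a single letter lower bound, and we show that $q(R,R)=R/2$
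if and only if $R \leq I$. So at equal rates beyond the reach of successive
cancellation, decoding is always exponentially more expensive than a Grover
search of one codebook. The main new tool is a bound of matrix Chernoff
type for codewords that are selected by a quantum query algorithm
(Lemma~\ref{lem:single}).

Lastly, we show that the commuting formula fails in both directions for
quantum outputs. There are pure state channels for which $F(I,0)$ is
optimal up to an additive $0.27$, at all rates inside the inner bound and
with $I$ as large as we like. For these the list shortcut is essentially
worthless. There are also channels with $I \leq 1$ and arbitrarily large
rates $R$ for which $q(R,R) \leq R/2+\frac12\log R+1$, whereas commuting
outputs with $I\leq 1$ force $q(R,R) \geq 2R/3-1/6$. In this second example
the rates are far below capacity. The example is tied to a question that
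Sen left open, whether his asymptotic smoothing lemma can control two
incomparable marginals at once. Collins~\cite{collins} recently showed that
simultaneous smoothing fails for general multipartite states. In our
example such a failure has an operational effect, namely a faster decoder.
We do not determine $q$ for every ccq-MAC.

\subsection{Organisation of the paper}
Section~\ref{sec:prelim} sets up the model and proves the lemmas about
query algorithms that we need. The decoders are built in
Section~\ref{sec:upper} and the lower bounds are derived in
Section~\ref{sec:lower}. Section~\ref{sec:examples} contains the two
examples, and Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The query model}
A ccq-MAC maps letters $(x,y)$ from finite alphabets to states $\rho_{xy}$
of a finite dimensional system $B$. We regard input distributions $p_X$,
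$p_Y$ of full support as part of the channel. Entropies are in bits and
refer to the state $\sum_{x,y} p_X(x)p_Y(y)\ketbra{x,y}\otimes\rho_{xy}$.
The averages of $\rho_{xy}$ over $y$, over $x$ and over both are denoted by
$\rho_x$, $\rho_y$ and $\rho$. Bold letters are words of length $n$, and
$\rho_{\bx\by}$, $\rho_{\bx}$, $\rho_{\by}$ are the corresponding tensor
products, acting on a space $\cH$. We always assume that
\begin{equation}
\label{eq:region}
0<R_1<I(X:B|Y), \qquad 0<R_2<I(Y:B|X), \qquad R_1+R_2<I(XY:B).
\end{equation}

Let $M_1:=\lceil 2^{nR_1}\rceil$ and $M_2:=\lceil 2^{nR_2}\rceil$. The
codebook $\cb$ consists of $M_1$ words $\bx(i) \sim p_X^n$ and $M_2$ words
$\by(j)\sim p_Y^n$, all independent. We treat the indices $i$ and the
indices $j$ as disjoint sets of \emph{addresses}, and write $\cb(k)$ for
the word at address $k$, encoded in binary. A \emph{query} is the unitary
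$\ket{k}\ket{w}\mapsto\ket{k}\ket{w\oplus\cb(k)}$.

The messages $(m_1,m_2)$ are uniform, and the decoder receives one copy of
$\rho_{\bx(m_1)\by(m_2)}$. It appends ancillas, applies $T$ queries
interleaved with arbitrary unitaries, and makes a projective measurement to
produce a guess for $(m_1,m_2)$. The unitaries and the measurement may
depend on the channel, the rates and $n$, but not on $\cb$. Intermediate
measurements can be deferred in the usual way. Success probabilities are
averaged over codebook and messages. The \emph{query exponent}
$q=q(R_1,R_2)$ is the infimum of all $q'$ for which some sequence of
decoders with $T\leq 2^{nq'}$ has success probability tending to $1$. All
our lower bounds need only a success probability bounded away from $0$.

\subsection{Typical projectors}
Fix $\delta>0$. Let $\Pi_{\bx\by}$ project onto the eigenvectors of
$\rho_{\bx\by}$ whose eigenvalues lie between $2^{-n(H(B|XY)+\delta)}$ and
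$2^{-n(H(B|XY)-\delta)}$. Define $\Pi_{\bx}$, $\Pi_{\by}$, $\Pi$ in the
same way from $\rho_{\bx}$, $\rho_{\by}$, $\rho^{\otimes n}$ and the
entropies $H(B|X)$, $H(B|Y)$, $H(B)$. The first part of the next fact is
immediate. The second is Hoeffding's inequality for the logarithm of the
eigenvalue.
\begin{fact}
\label{fact:typical}
Let $\Pi_\bullet$ be one of the four projectors, with its state
$\rho_\bullet$ and entropy $H_\bullet$. Then
\[
\Pi_\bullet \leq 2^{n(H_\bullet+\delta)}\rho_\bullet, \qquad
\Pi_\bullet\rho_\bullet\Pi_\bullet \leq \rho_\bullet, \qquad
\Pi_\bullet\rho_\bullet\Pi_\bullet \leq 2^{-n(H_\bullet-\delta)}\Pi_\bullet.
\]
There is a $c>0$, depending on $\delta$ and the channel, such that
$\E_{\bx\by}\Tr[\rho_{\bx\by}(\id-\Pi_\bullet)]\leq 2^{-cn}$ for all large
$n$.
\end{fact}

We also use Sen's non-commutative union bound \cite[Lemma 2]{sen}.
\begin{fact}
\label{fact:union}
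For orthogonal projectors $P_1,\ldots,P_r$ and any vector $v$,
$\norm{v-P_r\cdots P_1v}^2\leq\sum_l\norm{v-P_lv}^2$.
\end{fact}

\subsection{From tests to query algorithms}
\label{subsec:algorithms}
Suppose that for each pair of words we have an operator $K_{\bx\by}$ on
$\cH$ of norm at most $1$, which we think of as a test for that pair. An
\emph{instance} $a$ consists of a codebook $\cb_a$ with words $\bx_a(i)$,
$\by_a(j)$, a message pair $(i_a,j_a)$, and a vector $v_a\in\cH$ of norm at
most $1$. Put
\[
\hat v_a := \ket{i_a,j_a}\otimes v_a, \qquad
f_a := \sum_{i,j}\ket{i,j}\otimes K_{\bx_a(i)\by_a(j)}v_a, \qquad
g_a := K_{\bx_a(i_a)\by_a(j_a)}^\dagger v_a.
\]
The \emph{defect} of $a$ is
$(\norm{f_a-\hat v_a}^2+\norm{g_a-v_a}^2)^{1/2}$. It is small when the
correct test and its adjoint nearly fix $v_a$, and the wrong tests have
small total probability of acceptance. For a finite family $\cA$ of
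instances, define a matrix $\Delta$ indexed by $a,b\in\cA$ by
\begin{equation}
\label{eq:Delta}
\Delta_{ab} := \ip{g_a}{v_b}-\ip{\hat v_a}{f_b}
= \ip{v_a}{(K_{\bx_a(i_a)\by_a(j_a)}-K_{\bx_b(i_a)\by_b(j_a)})v_b}.
\end{equation}
Note that $\Delta$ is linear in the tests.

We say that a matrix $D$ on $\cA$ has \emph{cost at most $W$} if there are
vectors $l_{ak}$, $r_{bk}$ with
\[
D_{ab}=\sum_{k:\ \cb_a(k)\neq\cb_b(k)}\ip{l_{ak}}{r_{bk}}, \qquad
\Big(\sum_k\norm{l_{ak}}^2\Big)\Big(\sum_k\norm{r_{bk}}^2\Big)\leq W^2
\qquad\mbox{for all } a,b.
\]
This is the filtered $\gamma_2$ norm of Lee et al.~\cite{lmrss}. By
rescaling we may assume that each of the two sums of squares is at most
$W$. Direct sums then show that cost is subadditive, and it is clearly
homogeneous. Tensor products show that multiplying $D$ entrywise by a
matrix $\ip{\zeta_a}{\omega_b}$ multiplies the cost by at most
$\max_{a,b}\norm{\zeta_a}\norm{\omega_b}$.

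The following lemma takes the place of sequential measurement. The
catalyst argument in the second half of its proof is due to Belovs and
Yolcu~\cite{belovsyolcu}.
\begin{lemma}
\label{lem:decoder}
Let $\eta,W>0$. Suppose that every instance in $\cA$ has defect at most
$\eta$ and that $\Delta$ has cost at most $W$. Then there is a decoder with
$2\lceil W/\eta^2\rceil$ queries such that, for every $a\in\cA$, given the
codebook $\cb_a$ and a unit vector within distance $\eta$ of $v_a$, it
outputs $(i_a,j_a)$ with probability at least $1-16\eta^2$.
\end{lemma}
\begin{proof}
In the space $\cV:=\cH\oplus(\mathbb{C}^{M_1M_2}\otimes\cH)$ define
\[
\xi_a := \tfrac12(v_a+g_a)\oplus\tfrac12(\hat v_a-f_a), \qquad
\xi'_a := \tfrac12(v_a-g_a)\oplus\tfrac12(\hat v_a+f_a).
\]
These vectors are within $\eta/2$ of $v_a\oplus0$ and $0\oplus\hat v_a$
respectively. Expanding the inner products gives
\[
\ip{\xi_a}{\xi_b}-\ip{\xi'_a}{\xi'_b}
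=\tfrac12(\Delta_{ab}+\overline{\Delta_{ba}}).
\]
Let $\ket{\bot}$ be a unit vector orthogonal to all words, and put
$e^\pm_{ak}:=\ket{\bot}\pm\ket{\cb_a(k)}$. Then $\ip{e^+_{ak}}{e^-_{bk}}$
is $1$ if $\cb_a(k)\neq\cb_b(k)$ and $0$ otherwise. Take rescaled vectors
$l_{ak}$, $r_{ak}$ that witness the cost of $\Delta$, and define, in a
space $\cW$,
\[
w_a:=\tfrac12\sum_k\ket{k}\otimes
(e^+_{ak}\otimes l_{ak}+e^-_{ak}\otimes r_{ak}), \qquad
\mbox{so that } \norm{w_a}^2\leq W.
\]
Let $S_a$ be the unitary on $\cW$ that, at address $k$, exchanges
$\ket{\bot}$ with $\ket{\cb_a(k)}$. It maps $e^\pm_{ak}$ to
$\pm e^\pm_{ak}$, and a controlled $S_a$ takes two queries. We have
\[
\ip{w_a}{w_b}-\ip{S_aw_a}{S_bw_b}
=\tfrac12(\Delta_{ab}+\overline{\Delta_{ba}}).
\]
So the families $\{\xi_a\oplus S_aw_a\}_a$ and $\{\xi'_a\oplus w_a\}_a$
have the same Gram matrix. Hence a single unitary $U$ on $\cV\oplus\cW$,
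independent of $a$, maps the first family to the second. Let
$N:=\lceil W/\eta^2\rceil$ and run the decoder of
Figure~\ref{fig:decoder}.
\begin{figure}[!ht]
\begin{center}
\begin{tabular}{c}
\hline\hline
\begin{minipage}{14cm}
\medskip
\begin{itemize}
\item Embed the received vector $v$ in
$(\mathbb{C}^N\otimes\cV)\oplus\cW$ as
$\big(N^{-1/2}\sum_t\ket{t}\otimes(v\oplus0)\big)\oplus 0$.
\item For $t=1,\ldots,N$, apply $S_a$ to $\cW$ using two queries, and then
apply $U$ to $(\ket{t}\otimes\cV)\oplus\cW$.
\item Measure whether the state lies in the summand that has a message
register. If it does, measure that register and announce the result.
\end{itemize}
\smallskip
\end{minipage}\\
\hline\hline
\end{tabular}
\end{center}
\caption{The decoder of Lemma~\ref{lem:decoder}.}
\label{fig:decoder}
\end{figure}

Had we started from $N^{-1/2}\big((\sum_t\ket{t}\otimes\xi_a)\oplus
w_a\big)$, round $t$ would turn the $t$th copy of $\xi_a$ into $\xi'_a$ and
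restore $w_a$. The actual starting vector is within
$\eta+\eta/2+\sqrt{W/N}$ of this one. Hence the actual final vector is
within $2\eta+2\sqrt{W/N}\leq4\eta$ of
$N^{-1/2}\sum_t\ket{t}\otimes(0\oplus\hat v_a)$, which has no component on
any outcome other than $(i_a,j_a)$.
\end{proof}

We now bound the cost of $\Delta$ in two ways. Products of matrices on
$\cA$ are entrywise. Let $D^X_{ab}$ be the indicator of
$\bx_a(i_a)\neq\bx_b(i_a)$, and $D^Y_{ab}$ that of
$\by_a(j_a)\neq\by_b(j_a)$. The matrix $D^X$ has cost at most $\sqrt{M_1}$:
take $l_{ak}$ to be the indicator of $k=i_a$, and $r_{bk}$ the indicator
that $k$ is an address of sender~1. Likewise $D^Y$ has cost at most
$\sqrt{M_2}$. By \eqref{eq:Delta}, $\Delta_{ab}$ vanishes when both
indicators do, so
\begin{equation}
\label{eq:vanish}
\Delta(1-D^X)=\Delta(1-D^X)D^Y.
\end{equation}
Also $\Delta_{ab}=\ip{g_a\oplus(-\hat v_a)}{v_b\oplus f_b}$. So if
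$\norm{f_b}\leq2$ for all $b$, multiplication by $\Delta$ increases costs
by a factor of at most $\sqrt{10}$.

The first bound applies when each test begins with a test of $\bx$ alone.
\begin{lemma}
\label{lem:filter}
Let $L\geq1$. Suppose that $K_{\bx\by}=K'_{\bx\by}P_{\bx}$ for operators
$P_{\bx}$ and $K'_{\bx\by}$ with $\norm{K'_{\bx\by}}\leq1$. Suppose that
every $a\in\cA$ satisfies $\norm{f_a}\leq2$ and
$\sum_i\norm{P_{\bx_a(i)}v_a}^2\leq L$. Then $\Delta$ has cost
$O(\sqrt{M_1}+\sqrt{LM_2})$.
\end{lemma}
\begin{proof}
The matrix $\Delta D^X$ has cost at most $\sqrt{10M_1}$. For the rest,
\eqref{eq:Delta} gives $\Delta_{ab}(1-D^X_{ab})=\ip{\zeta_a}{\omega_b}$
with
\begin{align*}
\zeta_a &:= \ket{i_a,\bx_a(i_a)}\otimes
\big((K'_{\bx_a(i_a)\by_a(j_a)})^\dagger v_a\oplus(-\ket{j_a}\otimes
v_a)\big),\\
\omega_b &:= \sum_i\ket{i,\bx_b(i)}\otimes
\Big(P_{\bx_b(i)}v_b\oplus\sum_j\ket{j}\otimes
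K_{\bx_b(i)\by_b(j)}v_b\Big).
\end{align*}
Here $\norm{\zeta_a}^2\leq2$ and $\norm{\omega_b}^2\leq L+4$. By
\eqref{eq:vanish}, $\Delta(1-D^X)$ has cost at most $\sqrt{2(L+4)M_2}$.
\end{proof}

The second bound corresponds to keeping a random table of codewords in
memory. It is modelled on the learning graph of Belovs~\cite{belovs} for
element distinctness.
\begin{lemma}
\label{lem:table}
Let $L\geq1$. Suppose that every $a\in\cA$ satisfies $\norm{f_a}\leq2$ and
comes with a set of words $G_a$, such that $\bx_a(i_a)\in G_a$ and
$\bx_a(i)\in G_a$ for at most $L$ indices $i$. Suppose that $\Delta_{ab}=0$
whenever $G_a\neq G_b$. Then $\Delta$ has cost
$O\big(\sqrt{M_1}+\sqrt{M_2}+M_2^{1/3}(LM_1)^{1/6}\big)$.
\end{lemma}
\begin{proof}
Let $0<s\leq1$. Put $c_{ai}:=\sqrt{1-s}$ if $\bx_a(i)\in G_a$, and
$c_{ai}:=1$ otherwise. Define unit vectors
\[
\phi_{ai}:=c_{ai}\ket{\bot}+\sqrt{1-c_{ai}^2}\,\ket{\bx_a(i)}, \qquad
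\phi_a:=\bigotimes_{i=1}^{M_1}\phi_{ai},
\]
and obtain $\phi^*_a$ from $\phi_a$ by replacing factor number $i_a$ with
$\ket{\bx_a(i_a)}$. Set
\[
\Gamma_{ab}:=\ip{\phi_a}{\phi_b}, \qquad
\Gamma^*_{ab}:=s^{-1/2}\ip{\phi^*_a}{\phi_b}, \qquad
D_{ab}:=\sum_{i:\ \bx_a(i)\neq\bx_b(i)}(1-c_{ai}c_{bi})
\prod_{h<i}\ip{\phi_{ah}}{\phi_{bh}}.
\]
Suppose $G_a=G_b$. Then $\ip{\phi_{ai}}{\phi_{bi}}$ equals $1$ if
$\bx_a(i)=\bx_b(i)$, and $c_{ai}c_{bi}$ otherwise. So the sum telescopes
and $D_{ab}=1-\Gamma_{ab}$. Since $\bx_a(i_a)\in G_a$, we also have
$\Gamma^*_{ab}=\Gamma_{ab}(1-D^X_{ab})$. With \eqref{eq:vanish} this gives
\[
\Delta=\Delta D+\Delta\Gamma D^X+\Delta\Gamma^*D^Y
\]
at the entry $(a,b)$. If $G_a\neq G_b$, both sides vanish there.

To bound the cost of $D$, write $1-c_{ai}c_{bi}=(1-c_{ai})+c_{ai}(1-c_{bi})$.
For the first summand take $l_{ai}:=(1-c_{ai})\bigotimes_{h<i}\phi_{ah}$
and $r_{bi}:=\bigotimes_{h<i}\phi_{bh}$. As $1-\sqrt{1-s}\leq s$, the two
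sums of squares are at most $s^2L$ and $M_1$. The second summand is treated
in the same way with the sides exchanged. So $D$ has cost at most
$2s\sqrt{LM_1}$, and $\Delta$ has cost at most
\[
\sqrt{10}\,\big(2s\sqrt{LM_1}+\sqrt{M_1}+\sqrt{M_2/s}\,\big).
\]
Choose $s:=\min\{1,(M_2/(LM_1))^{1/3}\}$.
\end{proof}
Both lemmas remain true with the two senders exchanged.

\subsection{Recording queries against a reference system}
\label{subsec:recording}
We start with the usual lower bound for search~\cite{bbbv}, in the form
that we need.
\begin{lemma}
\label{lem:search}
A decoder with $T$ queries succeeds with probability at most
$(2T+1)^2/\max\{M_1,M_2\}$.
\end{lemma}
\begin{proof}
Draw $\cb$, $m_2$ and an extra word $\bx\sim p_X^n$, and purify
$\rho_{\bx\by(m_2)}$. Overwriting $\bx(i)$ with $\bx$ for a uniform $i$
reproduces the decoding problem with $m_1=i$. Let $\Psi_t$ be the state
just before query $t+1$ when nothing is overwritten, and $\Psi_t^i$ its
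component with query address $i$. Overwriting $\bx(i)$ moves the final
state by at most $2\sum_{t<T}\norm{\Psi_t^i}$. The $\ell_2$ norm of these
numbers over $i$ is at most $2T$. Without overwriting, the amplitudes of
the guesses $i$ have $\ell_2$ norm at most $1$. So the success probability
is at most $(2T+1)^2/M_1$. The same argument applies to sender~2.
\end{proof}

To go further we record the queries in a purified codebook, as in the work
of Zhandry~\cite{zhandry} and, for general product distributions, of
Hamoudi and Magniez~\cite{hm}. The difficulty here is that the input state
depends on the codebook. We therefore run the decoder on a state that does
not, and move the dependence to a reference system.

Fix a decoder with $T$ queries and a state $\sigma$ on $\cH$. Let
$\ket{\sigma}:=\sum_e\sqrt{\sigma_e}\ket{e}\ket{e}$, where $e$ runs over an
eigenbasis of the support of $\sigma$. The first factor is the reference,
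and we denote its dimension by $d_0$. For a positive operator $\tau$
supported within the support of $\sigma$, let
$\Lambda(\tau):=(\sigma^{-1/2}\tau\sigma^{-1/2})^{\mathsf T}$ act on the
reference. For every operator $A$ on $\cH$,
\begin{equation}
\label{eq:steer}
\bra{\sigma}\Lambda(\tau)\otimes A\ket{\sigma}=\Tr[\tau A].
\end{equation}

Give each address $k$ a register in the state
$\sum_{\bx}\sqrt{p_X^n(\bx)}\ket{\bx}$ or
$\sum_{\by}\sqrt{p_Y^n(\by)}\ket{\by}$, according to its sender. Let
$\pi_k$ project onto this state, and let $Q_k:=\id-\pi_k$. A query becomes
$O=\sum_k\ketbra{k}\otimes O_k$, where $O_k$ is controlled by register $k$
in the computational basis. Run the decoder on the second half of
$\ket{\sigma}$. Let $\Psi_t$ be the global state after $t$ queries and the
unitary that follows them, and $\Psi_t^k$ its component with query address
$k$.

Suppose that $\Lambda\geq0$ acts on the reference, controlled by codebook
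registers in the computational basis. Let $\Lambda^{(k)}$ be its average
over the word at address $k$. Both operators commute with $O_k$, and
$\pi_k\Lambda\pi_k=\Lambda^{(k)}\pi_k\leq\Lambda^{(k)}$. Since
$[Q_k,O_k]=O_k\pi_k-\pi_kO_k$, every vector $\Psi$ satisfies
\begin{equation}
\label{eq:basic}
\norm{\Lambda^{1/2}\pi_k\Psi}\leq\norm{(\Lambda^{(k)})^{1/2}\Psi}, \qquad
\norm{\Lambda^{1/2}[Q_k,O_k]\Psi}\leq2\norm{(\Lambda^{(k)})^{1/2}\Psi}.
\end{equation}

Consider a family $\{\tau_{\bx}\}$ of positive operators supported within
the support of $\sigma$. Write $\Lambda_i$ for $\Lambda(\tau_{\bx(i)})$,
controlled by register $i$, and define
\[
\Phi_t(\{\tau_{\bx}\}):=\sum_{i=1}^{M_1}\ip{\Psi_t}{Q_i\Lambda_iQ_i\Psi_t}.
\]
Informally, this is the total likelihood ratio of the codewords that the
decoder holds at time $t$. It is linear and monotone in the family. We
define $\Phi_t(\{\tau_{\by}\})$ for sender~2 in the same way, using
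operators $\Lambda_j$. The unitaries between queries leave all such
quantities unchanged.

\begin{lemma}
\label{lem:pair}
Let $\tau_{\bx\by}$ be positive operators with
$\E_{\bx\by}\tau_{\bx\by}\leq\sigma$, and put
$\tau_{\bx}:=\E_{\by}\tau_{\bx\by}$, $\tau_{\by}:=\E_{\bx}\tau_{\bx\by}$.
Let $p$ be the success probability of the decoder, computed with
$\tau_{\bx\by}$ in place of $\rho_{\bx\by}$. Then, with
$\alpha_t:=\Phi_t(\{\tau_{\bx}\})^{1/2}$ and
$\beta_t:=\Phi_t(\{\tau_{\by}\})^{1/2}$,
\[
\sqrt{M_1M_2\,p}\leq1+(2T+1)\max_{t\leq T}(\alpha_t+\beta_t).
\]
\end{lemma}
\begin{proof}
Let $\Lambda_{ij}:=\Lambda(\tau_{\bx(i)\by(j)})$, controlled by registers
$i$ and $j$, and let
\[
\chi_t:=\Big(\sum_{i,j}\norm{\Lambda_{ij}^{1/2}Q_iQ_j\Psi_t}^2\Big)^{1/2}.
\]
Then $\chi_0=0$. For each $i$ and $j$,
\[
Q_iQ_jO\Psi_t=OQ_iQ_j\Psi_t+[Q_i,O_i]Q_j\Psi_t^i+[Q_j,O_j]Q_i\Psi_t^j.
\]
Apply $\Lambda_{ij}^{1/2}$ and take the $\ell_2$ norm over $(i,j)$. The
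first term gives $\chi_t$, because $O$ is a unitary that commutes with
$\Lambda_{ij}$. By \eqref{eq:basic}, the second gives at most
$2(\sum_{i,j}\norm{\Lambda_j^{1/2}Q_j\Psi_t^i}^2)^{1/2}$. This is at most
$2\beta_t$, since vectors with different query addresses are orthogonal.
The third gives at most $2\alpha_t$ in the same way. Thus
$\chi_{t+1}\leq\chi_t+2\alpha_t+2\beta_t$.

Let $E_{ij}$ be the projector for the guess $(i,j)$. By \eqref{eq:steer},
$M_1M_2\,p=\sum_{i,j}\norm{\Lambda_{ij}^{1/2}E_{ij}\Psi_T}^2$. Insert
\[
\id=Q_iQ_j+\pi_jQ_i+\pi_iQ_j+\pi_i\pi_j
\]
after $\Lambda_{ij}^{1/2}$. The $E_{ij}$ are mutually orthogonal and act on
the decoder's registers only. Hence, by \eqref{eq:basic} and
$\Lambda(\E\tau_{\bx\by})\leq\id$, the four terms have $\ell_2$ norms at
most $\chi_T$, $\alpha_T$, $\beta_T$ and $1$.
\end{proof}

It remains to bound $\Phi_t$. The second part of the next lemma is the key
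estimate. It uses the trace exponential method of Ahlswede and
Winter~\cite{aw}. Note that the operator norm $\kappa$ enters only once,
and that the growth with $t$ is governed by a quantity $\mu$ that can be
far smaller than $\sqrt\kappa$.
\begin{lemma}
\label{lem:single}
Let $\{\tau_{\bx}\}$ be positive operators supported within the support of
$\sigma$.
\begin{enumerate}
\item[(a)] $\Phi_t(\{\tau_{\bx}\})\leq4t^2\,\E_{\bx}\Tr\tau_{\bx}$.
\item[(b)] Let $\kappa,\mu>0$. Suppose that $\tau_{\bx}\leq\kappa\sigma$
for all $\bx$, and that
$\E_{\bx}(\Tr[\omega\Lambda(\tau_{\bx})])^2\leq\mu^2$ for all states
$\omega$. Then $\Phi_t(\{\tau_{\bx}\})\leq\kappa\ln d_0+7\mu t$.
\end{enumerate}
If $\tau_{\bx}\leq\kappa\sigma$ for all $\bx$ and
$\E_{\bx}\tau_{\bx}\leq\sigma$, then one may take $\mu=\sqrt\kappa$. The
same statements hold for sender~2.
\end{lemma}
\begin{proof}
For (a), use $Q_iO\Psi_t=OQ_i\Psi_t+[Q_i,O_i]\Psi_t^i$ and
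\eqref{eq:basic} as in the last proof. One query increases $\sqrt{\Phi_t}$
by at most $2\norm{\Lambda(\E\tau_{\bx})^{1/2}\Psi_t}$. Nothing acts on the
reference during the run, so by \eqref{eq:steer} this equals
$2(\E\Tr\tau_{\bx})^{1/2}$. Also $\Phi_0=0$.

For (b), let $S$ range over the sets of addresses of sender~1. Define
\[
\Theta_S:=\prod_{i\in S}Q_i\prod_{i\notin S}\pi_i, \qquad
h_S:=\kappa\ln\Tr\exp\Big(\kappa^{-1}\sum_{i\in S}\Lambda(\tau_{\bx(i)})
\Big), \qquad
\Xi:=\sum_S\Theta_Sh_S\Theta_S.
\]
The trace is over the reference, so $h_S$ is a real function of the words
at the addresses in $S$. We view it as a diagonal operator on their
registers. The $\Theta_S$ are mutually orthogonal projectors that sum to
the identity. Since $\sum_{i\in S}\Lambda_i\leq h_S$,
\[
\sum_iQ_i\Lambda_iQ_i
=\sum_S\Theta_S\Big(\sum_{i\in S}\Lambda_i\Big)\Theta_S\leq\Xi.
\]
Moreover $\ip{\Psi_0}{\Xi\Psi_0}=h_\emptyset=\kappa\ln d_0$. So it suffices
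to show that $\norm{O_k^\dagger\Xi O_k-\Xi}\leq7\mu$ for each address $k$
of sender~1. The other queries, and the unitaries between queries, commute
with $\Xi$.

For $S\not\ni k$, put $\Theta'_S:=\Theta_S+\Theta_{S\cup\{k\}}$ and
$u_S:=h_{S\cup\{k\}}-h_S$. Neither $\Theta'_S$ nor $h_S$ acts on register
$k$. Therefore
\begin{align*}
\Xi &= \sum_{S\not\ni k}\Theta'_S(h_S+Q_ku_SQ_k)\Theta'_S\\
&= \sum_{S\not\ni k}\Theta'_Sh_{S\cup\{k\}}\Theta'_S
-\sum_{S\not\ni k}\Theta'_S(\pi_ku_S+Q_ku_S\pi_k)\Theta'_S.
\end{align*}
The first sum in the last line commutes with $O_k$. The second is block
diagonal, so its norm is at most $2\max_S\norm{u_S\pi_k}$.

Fix the words in $S$, and let $\omega$ be the state proportional to
$\exp(\kappa^{-1}\sum_{i\in S}\Lambda(\tau_{\bx(i)}))$. The trace
exponential is monotone, so $u_S\geq0$. For $0\leq A\leq\id$ we have
$e^A\leq\id+(e-1)A$. Together with the Golden-Thompson inequality
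$\Tr e^{A+A'}\leq\Tr[e^Ae^{A'}]$, this gives
\[
u_S\leq\kappa\ln\big(1+(e-1)\kappa^{-1}\Tr[\omega\Lambda(\tau_{\bx(k)})]
\big)\leq(e-1)\Tr[\omega\Lambda(\tau_{\bx(k)})].
\]
Now $\norm{u_S\pi_k}^2$ is the maximum, over the words in $S$, of the
average of $u_S^2$ over $\bx(k)$. So $\norm{u_S\pi_k}\leq(e-1)\mu$, and
$\norm{O_k^\dagger\Xi O_k-\Xi}\leq4(e-1)\mu\leq7\mu$.

For the statement about $\mu=\sqrt\kappa$, note that
$\Tr[\omega\Lambda(\tau_{\bx})]$ then lies in $[0,\kappa]$ and has mean at
most $1$.
\end{proof}

\section{Decoding an arbitrary ccq-MAC with few queries}
\label{sec:upper}
We allow the output to have a classical part. That is, $B=ZB'$, and every
$\rho_{xy}$ is block diagonal in the computational basis of $Z$. Either of
$Z$ and $B'$ may be trivial. Take $\delta>0$ so small that each of the
three upper bounds in \eqref{eq:region} holds with slack $3\delta$. We use
the tests
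\[
K_{\bx\by}:=\Pi_{\bx\by}P_{\bx}, \qquad P_{\bx}:=\Pi_{\bx}\Pi,
\]
and we smooth the received state with $\Pi_{\by}$. This arrangement of
projectors, and the three estimates for wrong pairs below, follow Fawzi et
al.~\cite{fhssw} and Sen~\cite{sen}.

Draw a random instance $a$ as follows. Draw the codebook and the messages,
and let $\bx$, $\by$ be the words sent. Draw a unit vector $v$ from a fixed
spectral decomposition of $\rho_{\bx\by}$ in which each eigenvector lies in
a single block $\bz$ of $Z^n$. Put $v_a:=\Pi_{\by}v$. There are finitely
many possible outcomes, and the decoder receives $v$.

We first bound the defect. By Facts~\ref{fact:typical}
and~\ref{fact:union}, the expectations of $\norm{v-v_a}^2$,
$\norm{K_{\bx\by}v-v}^2$ and $\norm{K_{\bx\by}^\dagger v-v}^2$ tend to $0$.
Hence so do those of $\norm{K_{\bx\by}v_a-v_a}^2$ and
$\norm{K_{\bx\by}^\dagger v_a-v_a}^2$. Now let $\bx'$, $\by'$ be fresh
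independent words. Averaging over $v$ and $\bx$ first, we get
\[
\E\norm{K_{\bx'\by}v_a}^2
=\E\Tr[K_{\bx'\by}^\dagger K_{\bx'\by}\Pi_{\by}\rho_{\by}\Pi_{\by}]
\leq2^{-n(H(B|Y)-\delta)}\,\E\Tr\Pi_{\bx'\by}
\leq2^{-n(I(X:B|Y)-2\delta)}.
\]
For every fixed word $\bx$ we have
$\E_{\by'}K_{\bx\by'}^\dagger K_{\bx\by'}\leq
2^{n(H(B|XY)+\delta)}\Pi\Pi_{\bx}\rho_{\bx}\Pi_{\bx}\Pi$. So
Fact~\ref{fact:typical} gives
\[
\E_{\by'}K_{\bx\by'}^\dagger K_{\bx\by'}\leq2^{-n(I(Y:B|X)-2\delta)}\id,
\qquad
\E_{\bx'\by'}K_{\bx'\by'}^\dagger K_{\bx'\by'}
\leq2^{-n(I(XY:B)-2\delta)}\id.
\]
There are at most $M_1$, $M_2$ and $M_1M_2$ wrong pairs of these three
kinds. So the expected squared defect tends to $0$. By Markov's inequality
there is a sequence $\eta_n\to0$, with $1/n\leq\eta_n\leq 1$, such that
with probability $1-o(1)$ both the defect and $\norm{v-v_a}$ are at most
$\eta_n$. Call such an instance \emph{good}. A good instance has
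$\norm{f_a}\leq2$.

For the first decoder, Fact~\ref{fact:typical} gives
\[
\E_{\bx'}P_{\bx'}^\dagger P_{\bx'}
\leq2^{n(H(B|X)+\delta)}\Pi\rho^{\otimes n}\Pi
\leq2^{-n(I(X:B)-2\delta)}\id.
\]
So with probability at least $1-1/n$, the sum
$\sum_i\norm{P_{\bx(i)}v_a}^2$ is at most
$L:=n(1+M_12^{-n(I(X:B)-2\delta)})$. Let $\cA$ consist of all good
instances with this property. The family $\cA$ is determined by the
channel, the rates and $n$, so the decoder may depend on it.
Lemmas~\ref{lem:decoder} and~\ref{lem:filter} give a decoder with error
$o(1)$ and $O(n^2(\sqrt{M_1}+\sqrt{LM_2}))$ queries. Letting $\delta\to0$,
\begin{equation}
\label{eq:first}
q\leq\max\Big\{\frac{R_1}{2},\ \frac{R_2}{2},\
\frac{R_1+R_2-I(X:B)}{2}\Big\}.
\end{equation}

For the second decoder, attach to an instance in block $\bz$ the set
\[
G_a:=\{\bx':\ \Pr[\bz|\bx']\geq2^{n(I(X:Z)-\delta)}\Pr[\bz]\}.
\]
By the law of large numbers, $G_a$ contains the word sent with probability
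$1-o(1)$. By Markov's inequality, it contains a fresh word with probability
at most $2^{-n(I(X:Z)-\delta)}$. So with probability at least $1-1/n$, it
contains $\bx(i)$ for at most $L:=n(1+M_12^{-n(I(X:Z)-\delta)})$ indices
$i$. Let $\cA$ consist of all good instances with these two properties.
All our projectors are block diagonal. If $G_a\neq G_b$, then $v_a$ and
$v_b$ lie in different blocks, and so $\Delta_{ab}=0$. Thus
Lemmas~\ref{lem:decoder} and~\ref{lem:table} apply. As $\delta\to0$, the
exponent of $M_2^{1/3}(LM_1)^{1/6}$ tends to the larger of
$(R_1+R_2)/3-I(X:Z)/6$ and $R_2/3+R_1/6$. The latter is at most
$\max\{R_1,R_2\}/2$, so
\begin{equation}
\label{eq:second}
q\leq\max\Big\{\frac{R_1}{2},\ \frac{R_2}{2},\
\frac{R_1+R_2}{3}-\frac{I(X:Z)}{6}\Big\}.
\end{equation}

The senders can be exchanged in each of \eqref{eq:first} and
\eqref{eq:second}. Taking the best of the four decoders, we arrive at our
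first theorem.
\begin{theorem}
\label{thm:upper}
For every ccq-MAC and all rates satisfying \eqref{eq:region}, we have
$q\leq F(I,0)$. More generally, if the output has a classical part $Z$ and
$J:=\max\{I(X:Z),I(Y:Z)\}$, then $q\leq F(I,J)$.
\end{theorem}

\paragraph{The Chong-Motani-Garg MAC:}
Lemmas~\ref{lem:decoder} and~\ref{lem:table} do not need independent
codewords, so they also apply to the three sender channel that Sen uses for
the Han-Kobayashi bound. In the first of his two rate regions
\cite[Section 4.3]{sen}, take his projectors as tests and draw $v_a$ from
his smoothed states. The expected squared defect is then at most twice the
expression under the square root in his error bound. Regard the two
superposed codewords as a single word indexed by $(m_1,m_2)$, and let $G_a$
contain all words. This gives a decoder with exponent
$\max\{(R_1+R_2)/2,\ R_3/2,\ (R_1+R_2+R_3)/3\}$.

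\section{Lower bounds}
\label{sec:lower}
Lemma~\ref{lem:search} gives $q\geq\max\{R_1,R_2\}/2$ for every channel.
Now suppose that operators $\tau_{\bx\by}$ are as in Lemma~\ref{lem:pair},
and that both marginal families satisfy the hypotheses of
Lemma~\ref{lem:single}(b) with $\kappa=2^{ns}$ and $\mu^2=2^{nt}$, where
$s,t\geq0$. Since $\ln d_0=O(n)$, the two lemmas give
\[
M_1M_2\,p=O\big((T+1)^2(n2^{ns}+2^{nt/2}T)\big).
\]
If $T\leq2^{nq'}$ and $p$ is bounded away from $0$, then
$R_1+R_2\leq\max\{2q'+s,\ 3q'+t/2\}$. So, provided that $p$ is bounded away
from $0$ for every sequence of reliable decoders,
\begin{equation}
\label{eq:lower}
q\geq F(s,t).
\end{equation}

\subsection{A single letter bound for all channels}
For single letters put $\Lambda_x:=\rho^{-1/2}\rho_x\rho^{-1/2}$ and
$\Lambda_y:=\rho^{-1/2}\rho_y\rho^{-1/2}$, on the support of $\rho$. Define
\begin{align*}
I_\infty &:= \log\max_{x,y}\max\{\norm{\Lambda_x},\norm{\Lambda_y}\},\\
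J_2 &:= \log\max_{\omega}\max\big\{\E_x(\Tr[\omega\Lambda_x])^2,\
\E_y(\Tr[\omega\Lambda_y])^2\big\},
\end{align*}
where $\omega$ ranges over states. The number $J_2$ is a form of accessible
information. It is the largest R\'enyi divergence of order two between the
posterior and the prior of one input that any outcome of a measurement on
$B$ can produce.

Take $\tau_{\bx\by}:=\rho_{\bx\by}$ and $\sigma:=\rho^{\otimes n}$. Up to a
transpose, $\Lambda(\rho_{\bx})$ is
$\Lambda_{x_1}\otimes\cdots\otimes\Lambda_{x_n}$, so $\kappa=2^{nI_\infty}$
is admissible. Let $\omega$ be a state on $n$ systems, with marginal
$\omega_1$ on the first. Then
$\Tr_1[(\Lambda_{x_1}\otimes\id)\omega]$ is $\Tr[\omega_1\Lambda_{x_1}]$
times a state on the other $n-1$ systems. By induction on $n$, it follows
that $\mu^2=2^{nJ_2}$ is admissible. The same holds for sender~2, so
\eqref{eq:lower} applies. If $I=0$, then all $\Lambda_x$ and $\Lambda_y$
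equal the identity, and $I_\infty=J_2=0$. This proves the following.
\begin{theorem}
\label{thm:general}
For every ccq-MAC and all rates satisfying \eqref{eq:region}, we have
$q\geq F(I_\infty,J_2)$. In particular, if $I=0$ then
$q=\max\{R_1/2,\ R_2/2,\ (R_1+R_2)/3\}$.
\end{theorem}

\subsection{Channels with commuting outputs}
\label{subsec:commuting}
If all $\rho_{xy}$ commute, we may take the whole output to be a classical
letter $Z$, and Theorem~\ref{thm:upper} gives $q\leq F(I,I)$. For the
converse, let $\sigma:=\rho^{\otimes n}$ and $\kappa:=2^{n(I+\delta)}$.
Obtain $\tau_{\bx\by}$ from the diagonal matrix $\rho_{\bx\by}$ by keeping
only the entries $\bz$ with
\[
\Pr[\bz|\bx]\leq\kappa\Pr[\bz] \qquad\mbox{and}\qquad
\Pr[\bz|\by]\leq\kappa\Pr[\bz].
\]
By the law of large numbers the expected trace removed is $o(1)$, so
success probabilities drop by $o(1)$. We have $\E\tau_{\bx\by}\leq\sigma$
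and $\tau_{\bx},\tau_{\by}\leq\kappa\sigma$, and we may take
$\mu=\sqrt\kappa$. By \eqref{eq:lower}, $q\geq F(I+\delta,I+\delta)$ for
every $\delta>0$.

The expression $F(I,I)$ can be simplified. The first entry of the minimum
in \eqref{eq:F} is the smaller one only if $I>(R_1+R_2)/2$. In that case
both entries are below $(R_1+R_2)/4$, and neither affects the maximum. We
conclude as follows.
\begin{theorem}
\label{thm:commuting}
For every ccq-MAC with commuting output states and all rates satisfying
\eqref{eq:region},
\[
q=\max\Big\{\frac{R_1}{2},\ \frac{R_2}{2},\
\frac{R_1+R_2}{3}-\frac{I}{6}\Big\}.
\]
\end{theorem}

\subsection{The threshold at successive cancellation}
The last proof truncated both marginals at once, which is not possible for
a general channel. But Lemma~\ref{lem:pair} lets us treat the marginals one
at a time, at the price of an extra term. Let the channel be arbitrary and
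$R_1=R_2=R>I$. Choose $\delta>0$ with $I+2\delta<R$, and put
$\sigma:=\rho^{\otimes n}$ and $\kappa:=2^{n(I+2\delta)}$. Define
\[
A_{\bx}:=\Pi\Pi_{\bx}\sqrt{\rho_{\bx}}, \qquad
A'_{\bx}:=\sqrt{\rho_{\bx}}-A_{\bx}, \qquad\mbox{so that}\qquad
\rho_{\bx}\leq2A_{\bx}A_{\bx}^\dagger+2A'_{\bx}(A'_{\bx})^\dagger.
\]
Both terms are supported within the support of $\sigma$. By
Fact~\ref{fact:typical},
\[
A_{\bx}A_{\bx}^\dagger\leq2^{-n(H(B|X)-\delta)}\Pi\leq\kappa\sigma, \qquad
\E A_{\bx}A_{\bx}^\dagger\leq\Pi\sigma\Pi\leq\sigma.
\]
By Fact~\ref{fact:union} applied to the columns of $\sqrt{\rho_{\bx}}$, and
then Fact~\ref{fact:typical}, we have
$\E\Tr[A'_{\bx}(A'_{\bx})^\dagger]\leq2\cdot2^{-cn}$. Apply
Lemma~\ref{lem:single}(b) to the first term and Lemma~\ref{lem:single}(a)
to the second. This gives
\[
\Phi_t(\{\rho_{\bx}\})=O\big(n\kappa+\sqrt\kappa\,t+2^{-cn}t^2\big),
\]
and the same bound holds for sender~2. Now Lemma~\ref{lem:pair} with
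$\tau_{\bx\by}=\rho_{\bx\by}$ yields
\[
2R\leq\max\{2q+I+2\delta,\ \ 3q+I/2+\delta,\ \ 4q-c\}.
\]
For $q\leq R/2$, all three entries are strictly less than $2R$. So $q>R/2$.
On the other hand, if $R\leq I$ then $F(I,0)=R/2$, and
Theorem~\ref{thm:upper} matches Lemma~\ref{lem:search}. The threshold is
therefore the same for all channels.
\begin{theorem}
\label{thm:threshold}
For every ccq-MAC and every $R$ such that $(R,R)$ satisfies
\eqref{eq:region}, we have $q(R,R)=R/2$ if $R\leq I$, and $q(R,R)>R/2$ if
$R>I$.
\end{theorem}

\section{Two channels with non-commuting outputs}
\label{sec:examples}
Both examples use uniform inputs. For a sign vector $u\in\{\pm1\}^d$, let
$\ket{\varphi_u}:=d^{-1/2}\sum_lu_l\ket{l}$ and
$\varphi_u:=\ketbra{\varphi_u}$. The average of $\varphi_u$ over $u$ is
$\id/d$.

\subsection{A channel that is harder to decode}
Let $d,N\geq2$. The inputs are $x=(r,u)$ and $y=(r',u')$, where
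$r,r'\in\mathbb{Z}_N$ and $u,u'\in\{\pm1\}^d$. The output is the pure state
\[
\ket{r+r'}\otimes\ket{\varphi_u}\otimes\ket{\varphi_{u'}}.
\]
Here $\rho$ is maximally mixed and
$\rho_x=(\id/N)\otimes\varphi_u\otimes(\id/d)$, and similarly for $\rho_y$.
So $I(X:B)=I(Y:B)=I_\infty=\log d$. The region \eqref{eq:region} is given
by $0<R_1,R_2<\log(Nd)$ and $R_1+R_2<\log(Nd^2)$.

We have $\Lambda_x=\id\otimes d\varphi_u\otimes\id$. By convexity, the
maximum that defines $J_2$ is attained when the relevant marginal of
$\omega$ is pure. For a unit vector $w\in\mathbb{C}^d$,
\[
\E_u\Big|\sum_lu_lw_l\Big|^4
=2+\Big|\sum_lw_l^2\Big|^2-2\sum_l|w_l|^4\leq3.
\]
Hence $J_2\leq\log3$. This is the familiar fact that random states have
large Holevo information but little accessible information~\cite{jrw}.
Theorems~\ref{thm:upper} and~\ref{thm:general} now give
$F(\log d,\log3)\leq q\leq F(\log d,0)$. The two sides differ by at most
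$(\log3)/6<0.27$, and they agree when $R_1+R_2\leq3\log d-\log3$.
\begin{theorem}
\label{thm:hard}
For all integers $d,N\geq2$, the channel above has $I=\log d$, and
$q\geq F(I,0)-0.27$ at all rates satisfying \eqref{eq:region}. If in
addition $R_1+R_2\leq3\log d-\log3$, then $q=F(I,0)$.
\end{theorem}

Any positive rates satisfy \eqref{eq:region} once $N$ is large, so no bound
in terms of $R_1$, $R_2$ and $I$ alone can be much better than
Theorem~\ref{thm:upper}. For comparison, let $u,u'$ range over
$\{1,\ldots,d\}$ and let the output be the classical triple $(r+r',u,u')$.
This channel has the same $H(B)$, $H(B|X)$, $H(B|Y)$ and $H(B|XY)$. Take
$N=d$ and let both rates approach $\frac32\log d$, so that their sum
approaches capacity. By Theorem~\ref{thm:commuting}, the classical exponent
tends to $\frac56\log d$. The lower bound on the quantum exponent tends to
$\log d-\frac16\log3$, which is larger for every $d\geq4$.

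\subsection{A channel that is easier to decode}
Let $d\geq32$ and $0<\gamma\leq1/4$, with $\gamma d$ an integer. The inputs
are $x,y\in\{\pm1\}^d$, and products of sign vectors are taken
coordinatewise. The channel obtains $\tilde x$ from $x$ by flipping a
uniformly random set of exactly $\gamma d$ coordinates. It outputs the
classical vector $w:=\tilde xy$ together with the unit vector
\begin{equation}
\label{eq:psi}
\ket{\psi}:=\frac{\ket{\varphi_x}-\ket{\varphi_{\tilde x}}}{2\sqrt\gamma}
=\frac{\ket{\varphi_x}-\ket{\varphi_{wy}}}{2\sqrt\gamma}.
\end{equation}
Given $w$, this is the difference of a vector determined by $x$ and a
vector determined by $y$. Yet its squared overlap with each of them is only
$\gamma$.

Given $x$, the vector $w$ is uniform and independent of the flipped set.
Averaging over that set turns $\ketbra{\psi}$ into
$\gamma'\varphi_x+(1-\gamma')\id/d$, where
$\gamma':=(\gamma d-1)/(d-1)\leq\gamma$. Given $y$, the vector $w$ is again
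uniform and independent of the flipped set, and the same formula holds with
$\varphi_{wy}$ in place of $\varphi_x$. So $\rho$ is maximally mixed, and
concavity of the entropy gives
\[
I(X:B)=I(Y:B)\leq\gamma\log d.
\]
The classical part of the output alone shows that each of the three mutual
informations in \eqref{eq:region} is at least
$C:=d-\log\binom{d}{\gamma d}$. Since $\gamma\leq1/4$ and $d\geq32$, we have
$C\geq0.18\,d>\log d$. Fix any rates $0<R_1,R_2\leq\frac12\log d$. They
satisfy \eqref{eq:region}.

Call $(\bx,\by)$ \emph{consistent} with $\bw$ if, for every position
$t\leq n$, the vectors $x_t$ and $w_ty_t$ differ in exactly $\gamma d$
coordinates. In that case let $\ket{\psi_{\bx\by\bw}}$ be the tensor
product of the $n$ vectors \eqref{eq:psi}. For
$U\subseteq\{1,\ldots,n\}$, let $\ket{\theta^U_{\bx\by\bw}}$ be the tensor
product with factor $\ket{\varphi_{x_t}}$ at the positions $t\in U$ and
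factor $\ket{\varphi_{w_ty_t}}$ at the others. Summing over the $\bw$ with
which $(\bx,\by)$ is consistent, define
\[
K_{\bx\by}:=\sum_{\bw}\ketbra{\bw}\otimes\ketbra{\psi_{\bx\by\bw}}, \qquad
K^U_{\bx\by}:=\sum_{\bw}\ketbra{\bw}\otimes
\ket{\psi_{\bx\by\bw}}\bra{\theta^U_{\bx\by\bw}}.
\]
All these operators have norm at most $1$. Expanding
$\bra{\psi_{\bx\by\bw}}$ by \eqref{eq:psi} gives
\begin{equation}
\label{eq:expand}
K_{\bx\by}=(4\gamma)^{-n/2}\sum_U(-1)^{n-|U|}K^U_{\bx\by}.
\end{equation}

The point of the expansion is that each term begins with a strong test of
one codeword alone. If $|U|\geq n/2$, let $P^U_{\bx}$ project onto
$\ket{\varphi_{x_t}}$ at each position $t\in U$, and act as the identity
elsewhere. Then $K^U_{\bx\by}=K^U_{\bx\by}P^U_{\bx}$ and
$\E_{\bx}P^U_{\bx}\leq d^{-n/2}\id$. If $|U|<n/2$, let $P^U_{\by}$ project,
within each block $\bw$, onto $\ket{\varphi_{w_ty_t}}$ at each position
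$t\notin U$. Then $K^U_{\bx\by}=K^U_{\bx\by}P^U_{\by}$ and
$\E_{\by}P^U_{\by}\leq d^{-n/2}\id$.

Draw an instance $a$ by drawing the codebook, the messages and the received
vector $v_a=\ket{\bw}\otimes\ket{\psi_{\bx\by\bw}}$. Let $L_U$ be
$\sum_i\norm{P^U_{\bx(i)}v_a}^2$ or $\sum_j\norm{P^U_{\by(j)}v_a}^2$,
whichever is defined. The words that were not sent are independent of
$v_a$, and $M_1,M_2\leq2d^{n/2}$. So $\E L_U\leq3$, and with probability at
least $1-3/n$ we have $L_U\leq n2^n$ for all $U$. A wrong message pair is
consistent with $\bw$ with probability $2^{-nC}$, and $M_1M_22^{-nC}\to0$.
Let $\cA$ consist of the instances in which no wrong pair is consistent
with $\bw$ and all $L_U$ are at most $n2^n$. A random instance lies in
$\cA$ with probability $1-o(1)$.

For the tests $K$, every instance in $\cA$ has defect $0$. For the tests
$K^U$, every instance in $\cA$ has $\norm{f_a}\leq1$, because only the pair
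sent contributes to $f_a$. Let $M:=\max\{M_1,M_2\}$. By
Lemma~\ref{lem:filter}, the matrix $\Delta$ that belongs to $K^U$ has cost
$O(\sqrt{n2^nM})$. By \eqref{eq:expand} and linearity, the matrix that
belongs to $K$ has cost
\[
2^n(4\gamma)^{-n/2}\cdot O(\sqrt{n2^nM})
=O\big((2/\gamma)^{n/2}\sqrt{nM}\,\big).
\]
Lemma~\ref{lem:decoder} with $\eta=1/n$ completes the proof of our last
theorem.
\begin{theorem}
\label{thm:easy}
Let $d\geq32$ and $0<\gamma\leq1/4$, with $\gamma d$ an integer. The
channel above has $I\leq\gamma\log d$. All rates
$0<R_1,R_2\leq\frac12\log d$ satisfy \eqref{eq:region}, and for them
\[
q\leq\tfrac12\max\{R_1,R_2\}+\tfrac12\log(2/\gamma).
\]
\end{theorem}

For instance, let $R\geq4$ be a power of two, $d:=2^{2R}$ and
$\gamma:=1/(2R)$. Then $I\leq1$ and $q(R,R)\leq R/2+\frac12\log R+1$. At
the same rates, a channel with $I=0$ has exponent exactly $2R/3$ by
Theorem~\ref{thm:general}. A channel with commuting outputs and $I\leq1$
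has exponent at least $2R/3-1/6$ by Theorem~\ref{thm:commuting}.

\paragraph{Relation to asymptotic smoothing:}
Sen's Lemma~1 perturbs the outputs slightly so that the states
$\rho'_{\bx}$ have operator norm about $2^{-nH(B|X)}$. Suppose that, for
the channel above, there were states $\rho'_{\bx\by}$ at average trace
distance $o(1)$ from $\rho_{\bx\by}$, with both $\norm{\rho'_{\bx}}$ and
$\norm{\rho'_{\by}}$ at most $2^{-n(H(B)-s)}$ for typical words. Put
$\tau_{\bx\by}:=\rho'_{\bx\by}/2$ when both words are typical and
$\tau_{\bx\by}:=0$ otherwise. Put
$\sigma:=(\E\rho'_{\bx\by}+\rho^{\otimes n})/2$. As $\rho$ is maximally
mixed, we get $\tau_{\bx},\tau_{\by}\leq2^{ns}\sigma$, and \eqref{eq:lower}
gives $q\geq F(s,s)$. At $R_1=R_2=R=\frac12\log d$, this is at least
$2R/3-s/6$, so Theorem~\ref{thm:easy} forces
$s\geq\frac12\log d-3\log(2/\gamma)$. A version of Sen's lemma for both
marginals would allow $s$ close to $I\leq\gamma\log d$. So the speed-up
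depends on the failure of simultaneous smoothing. The earlier
counterexample of Collins~\cite{collins} also exploits tensor powers of a
two dimensional space, by a different argument.

\section{Discussion and open problems}
\label{sec:discussion}
For random codes on a ccq-MAC, the query exponent always lies between
$\max\{R_1,R_2\}/2$ and $F(I,0)$. Our examples show that neither end can be
moved by much, the lower one not even for $I\leq1$. Commuting outputs give
exactly $F(I,I)$. So the entropies that determine the standard inner bound
also determine the query exponent in the classical case, but not in the
quantum case.

The exponent of a general ccq-MAC remains open. Theorem~\ref{thm:hard}
suggests that a formula for it involves some kind of accessible
information, and Theorem~\ref{thm:easy} suggests that it also involves the
extent to which the two marginals can be smoothed together. We do not know
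whether non-commuting outputs can beat $F(I,I)$ at rates close to the sum
capacity.

Our upper bounds count queries only, and we make no claim about the number
of gates between queries. Our lower bounds concern independent random
codebooks and say nothing about structured codes. It would be interesting
to find the exact exponent for three or more senders, and for the
superposition codes of the Han-Kobayashi scheme, even with classical
outputs.

\begin{thebibliography}{BKL{\textsuperscript{+}}19}

\bibitem[Amb07]{ambainis}
A.~Ambainis.
\newblock Quantum walk algorithm for element distinctness.
\newblock {\em SIAM Journal on Computing}, 37(1):210--239, 2007.

\bibitem[AS04]{aaronsonshi}
S.~Aaronson and Y.~Shi.
\newblock Quantum lower bounds for the collision and the element
distinctness problems.
\newblock {\em Journal of the ACM}, 51(4):595--605, 2004.

\bibitem[AW02]{aw}
R.~Ahlswede and A.~Winter.
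\newblock Strong converse for identification via quantum channels.
\newblock {\em IEEE Transactions on Information Theory}, 48(3):569--579,
2002.

\bibitem[BBBV97]{bbbv}
C.~Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani.
\newblock Strengths and weaknesses of quantum computing.
\newblock {\em SIAM Journal on Computing}, 26(5):1510--1523, 1997.

\bibitem[Bel12]{belovs}
A.~Belovs.
\newblock Span programs for functions with constant-sized 1-certificates.
\newblock In {\em Proceedings of STOC}, 2012.

\bibitem[BKL{\textsuperscript{+}}19]{bkllsw}
F.~Brand\~{a}o, A.~Kalev, T.~Li, C.~Lin, K.~Svore, and X.~Wu.
\newblock Quantum {SDP} solvers: large speed-ups, optimality, and
applications to quantum learning.
\newblock In {\em Proceedings of ICALP}, 2019.

\bibitem[BY23]{belovsyolcu}
A.~Belovs and D.~Yolcu.
\newblock One-way ticket to {Las Vegas} and the quantum adversary.
\newblock arXiv:2301.02003, 2023.

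\bibitem[Col26]{collins}
B.~Collins.
\newblock The failure of simultaneous quantum typicality.
\newblock arXiv:2609.25726, 2026.

\bibitem[FHS{\textsuperscript{+}}12]{fhssw}
O.~Fawzi, P.~Hayden, I.~Savov, P.~Sen, and M.~Wilde.
\newblock Classical communication over a quantum interference channel.
\newblock {\em IEEE Transactions on Information Theory}, 58(6):3670--3691,
2012. arXiv:1102.2624.

\bibitem[Gao15]{gao}
J.~Gao.
\newblock Quantum union bounds for sequential projective measurements.
\newblock {\em Physical Review A}, 92:052331, 2015.

\bibitem[GLM12]{glm}
V.~Giovannetti, S.~Lloyd, and L.~Maccone.
\newblock Achieving the {Holevo} bound via sequential measurements.
\newblock {\em Physical Review A}, 85:012302, 2012.

\bibitem[GLM{\textsuperscript{+}}22]{glmqw}
A.~Gily\'{e}n, S.~Lloyd, I.~Marvian, Y.~Quek, and M.~Wilde.
\newblock Quantum algorithm for {Petz} recovery channels and pretty good
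measurements.
\newblock {\em Physical Review Letters}, 128:220502, 2022.

\bibitem[HM21]{hm}
Y.~Hamoudi and F.~Magniez.
\newblock Quantum time-space tradeoff for finding multiple collision pairs.
\newblock In {\em Proceedings of TQC}, 2021.

\bibitem[JRW94]{jrw}
R.~Jozsa, D.~Robb, and W.~Wootters.
\newblock Lower bound for accessible information in quantum mechanics.
\newblock {\em Physical Review A}, 49:668--677, 1994.

\bibitem[LMR{\textsuperscript{+}}11]{lmrss}
T.~Lee, R.~Mittal, B.~Reichardt, R.~\v{S}palek, and M.~Szegedy.
\newblock Quantum query complexity of state conversion.
\newblock In {\em Proceedings of FOCS}, 2011.

\bibitem[Sen11]{sen}
P.~Sen.
\newblock Achieving the {Han-Kobayashi} inner bound for the quantum
interference channel by sequential decoding.
\newblock arXiv:1109.0802, 2011.

\bibitem[Sen21]{sen21}
P.~Sen.
\newblock Unions, intersections and a one-shot quantum joint typicality
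lemma.
\newblock {\em S\={a}dhan\={a}}, 46:57, 2021.

\bibitem[Tan09]{tani}
S.~Tani.
\newblock Claw finding algorithms using quantum walk.
\newblock {\em Theoretical Computer Science}, 410(50):5285--5297, 2009.

\bibitem[Wil26]{wilde}
M.~Wilde.
\newblock Quantum simultaneous decoding via pretty-good measurements of
tilted states.
\newblock arXiv:2610.15955, 2026.

\bibitem[Zha19]{zhandry}
M.~Zhandry.
\newblock How to record quantum queries, and applications to quantum
indifferentiability.
\newblock In {\em Proceedings of CRYPTO}, 2019.

\end{thebibliography}

\end{document}
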